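# Sharp large-time deviation inequalities for stochastic differential equations driven by a fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multidimensional equation driven by a fractional Brownian motion with Hurst parameter $H>1/2$. The drift is Lipschitz and confining, and the diffusion coefficient is elliptic and of class $C_b^2$. No contraction or commutation is assumed. We prove that the time average of a bounded function $V$ deviates from its limit by more than $r$ with probability at most
$$C\exp\big(-c\min\{Tr^2,\;T^{2-2H}r^{2/\kappa}\}\big),\qquad \kappa=\min\{q,1/(1-H)\}.$$
Here $q$ is the order at which this limit responds to a constant drift added to the noise. When $q(2-2H)=1$, the term $Tr^2$ is divided by $\log T$. Outside this critical case, we prove a matching lower bound for continuous $V$ with non-constant response, large $T$ and all $r$ below a fixed threshold. We also obtain the limit law of the time average outside the critical case.

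## 1. Introduction

Let $B^H$ be an $m$-dimensional fractional Brownian motion (fBm) with $1/2<H<1$. Its components are independent centered Gaussian processes, started at $0$, whose increments over $[s,t]$ have variance $|t-s|^{2H}$. We study the $\mathbb R^d$-valued solution of
$$X_t=x+\int_0^t b(X_s)\,ds+\int_0^t\sigma(X_s)\,dB^H_s .\tag{1}$$
The last integral is a Young integral. Under our assumptions, existence and uniqueness follow from Nualart and Răşcanu [20].

Our subject is the speed at which time averages of $X$ approach their limit. Ergodicity was established by Hairer [10] for additive noise and by Hairer and Ohashi [11] for multiplicative noise; see [5, 8] for rates of convergence. Extending the work of Djellout, Guillin and Wu [6] on diffusions, Saussereau [23] proved transportation inequalities on path space. He deduced that, for Lipschitz $V$,
$$\mathbb P\Big(\frac1T\int_0^T[V(X_t)-\mathbb EV(X_t)]\,dt>r\Big)\le \exp(-cT^{2-2H}r^2).\tag{2}$$
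His equations are contractive, and are either scalar or driven by additive noise. Varvenne [25] treated all values of $H$ and discrete observations, again with additive noise and a contractive drift. The inequalities of Riedel [22] and of Gasteratos and Jacquier [9] allow multiplicative noise, but concern a fixed horizon.

Two questions arise. Does an estimate like (2) hold for the general equation (1)? And is (2) the true size of the deviations? We address both for elliptic confining equations and bounded $V$. The answer is governed by the *response function* $\Phi(a)$, the equilibrium mean of $V$ when $B^H_t$ is replaced by $B^H_t+at$. The exponent in (2) is the right one when $\nabla\Phi(0)\ne0$. Otherwise small deviations are much less likely, and their probability is determined by the order of vanishing of $\Phi-\Phi(0)$.

For functions of a Gaussian process, this order is the Hermite rank of Breuer and Major [3], Dobrushin and Major [7] and Taqqu [24]. Defining a rank through shifts goes back to the power rank of Ho and Hsing [12] for linear processes. A related idea is used in [17] for cluster counts of the Gaussian free field.

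These theories do not apply directly to (1). The solution is neither Gaussian nor Markov, and two solutions driven by the same noise may separate. Moreover, its mixing properties may deteriorate while the noise has a large drift, and such periods contribute to the deviations at leading order.

Our proof combines three ingredients. The first is a finite-range decomposition of the noise, a classical tool for Gaussian fields [1]. The second is a regeneration scheme, which adapts Nummelin's splitting [21] and dominated coupling from the past [15] to a long-memory environment. The third shows that the vanishing of $\Phi$ survives conditioning on the slow part of the noise, at every scale. The lower bound uses Cameron–Martin shifts, as do Bolthausen and Deuschel [2] for the free field.

Section 2 states the results, and Section 3 derives the deviation inequalities. Section 4 contains the estimates for equations on a unit interval. The main proofs are in Section 5, and a lemma on the splitting of the fBm is proved in the Appendix.

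## 2. Main results

Throughout the paper we make the following assumptions.

- **(H1)** The function $b$ is Lipschitz. The function $\sigma:\mathbb R^d\to\mathbb R^{d\times m}$ is $C^2$ and is bounded together with its first two derivatives.
- **(H2)** The matrix $\sigma(z)$ has rank $d$ for every $z$.
- **(H3)** There are $b_0,b_1>0$ such that $\langle b(z),z\rangle\le b_0-b_1|z|^2$ for every $z$.

We fix a bounded Borel function $V:\mathbb R^d\to\mathbb R$ and put
$$\alpha=1-H\in(0,1/2).$$
Constants $c,C>0$ may depend on $H,b,\sigma,V,x$, but never on $T$, $p$ or $r$. For $a\in\mathbb R^m$, let $X^a$ solve (1) with $b$ replaced by $b+\sigma a$.

**Proposition 1.** *The limit*
$$\Phi(a)=\lim_{T\to\infty}\frac1T\int_0^T\mathbb EV(X^a_t)\,dt$$
*exists, does not depend on $x$, and is a $C^\infty$ function of $a$.*

The *rank* $q\in\{1,2,\dots,\infty\}$ is the least $k\ge1$ such that $D^k\Phi(0)\neq0$. We set
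$$\kappa=\min\{q,1/\alpha\},\qquad S_T=\int_0^T[V(X_t)-\Phi(0)]\,dt,\qquad v_T=T\int_1^\infty(\lambda\wedge T)\lambda^{-2\kappa\alpha}\frac{d\lambda}\lambda .$$
Thus $v_T$ is of order $T$ if $2q\alpha>1$, of order $T\log T$ if $2q\alpha=1$, and of order $T^{2-2q\alpha}$ if $2q\alpha<1$.

**Theorem 2.** *For all $T\ge2$ and $p\ge2$,*
$$\|S_T\|_p\le C\big(\sqrt{p\,v_T}+p^{\kappa/2}T^{1-\kappa\alpha}\big).$$

**Theorem 3.** *Assume moreover that $V$ is continuous and that $\Phi$ is not constant. There is $T_0$ such that, for $T\ge T_0$ and $2\le p\le T^{2\alpha}$,*
$$\|S_T\|_p\ge c\big(\sqrt{pT}+p^{\kappa/2}T^{1-\kappa\alpha}\big).$$

When $2q\alpha\ne1$, the two bounds have the same order. At $p=T^{2\alpha}$ they reach the trivial order $T$, so the range of $p$ in Theorem 3 is the natural one.

**Theorem 4.** *Let $T\to\infty$.*

(a) *If $2q\alpha>1$, then $S_T/\sqrt T$ converges in law to $\mathcal N(0,\varsigma^2)$ for some $\varsigma\geq0$. If $V$ is continuous and non-constant, then $\varsigma>0$.*

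(b) *If $2q\alpha<1$ and $P(a)=D^q\Phi(0)(a,\dots,a)/q!$, then $S_T/T^{1-q\alpha}$ converges in law to $\int_0^1{:}P(\dot B^H_t){:}\,dt$.*

The colons denote Wick ordering. The limit in (b) is a non-zero element of the $q$th Wiener chaos, constructed in Section 5.6. For $m=1$ it is a multiple of the Hermite variable of [7, 24].

## 3. Large-time deviations of the solution

Put
$$\Lambda_T(r)=\min\{Tr^2,\;T^{2-2H}r^{2/\kappa}\}.$$

**Corollary 5.** *Suppose that $2q\alpha\ne1$. For $T\ge2$ and $r>0$,*
$$\mathbb P(|S_T|>rT)\le Ce^{-c\Lambda_T(r)}.\tag{3}$$
*Under the assumptions of Theorem 3 there is $r_0>0$ such that, for $T\ge T_0$ and $0<r\le r_0$,*
$$\mathbb P(|S_T|>rT)\ge ce^{-C\Lambda_T(r)}.\tag{4}$$
*If $2q\alpha=1$, then (3) holds with $Tr^2/\log T$ in place of $Tr^2$.*

*Proof.* Write $\Lambda=\Lambda_T(r)$ and $\psi(p)=\sqrt{pT}+p^{\kappa/2}T^{1-\kappa\alpha}$. Then $rT\le\psi(\Lambda)\le2rT$, and $\psi(p)/\sqrt p$ is non-decreasing. Theorem 2 gives $\|S_T\|_p\le C\psi(p)$.

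For $p=c\Lambda$ with $c$ small, either $p<2$ and (3) is trivial, or $\|S_T\|_p\le rT/e$ and Markov's inequality applies. The critical case is identical, with $\sqrt{pT\log T}$ in place of $\sqrt{pT}$.

For (4), take $p=2\vee K\Lambda$ with $K$ large. If $r_0$ is small and $T_0$ is large, then $p\le T^{2\alpha}$, and Theorem 3 gives $\|S_T\|_p\ge2rT$. By the Paley–Zygmund inequality,
$$\mathbb P\big(|S_T|>\tfrac12\|S_T\|_p\big)\ge(1-2^{-p})^2\big(\|S_T\|_p/\|S_T\|_{2p}\big)^{2p}\ge e^{-Cp}.\qquad\square$$

**Remarks.**

(i) For $q=1$ we get $\Lambda_T(r)=T^{2-2H}r^2$, as in (2).

(ii) Higher ranks arise from symmetry. If $b$ is odd and $\sigma,V$ are even, then $\Phi$ is even and $q\ge2$. For $H<3/4$ the fluctuations of $S_T$ are then at most of order $\sqrt T$, whereas (2) only gives $T^H$.

(iii) Three mechanisms compete in $\Lambda_T$:

- Short-range fluctuations cost $Tr^2$.
- A drift of size $r^{1/q}$ during the whole of $[0,T]$ costs $T^{2-2H}r^{2/q}$.
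- A drift of size one during a time $rT$ costs $(rT)^{2-2H}$.

The third is cheaper than the second when $q>1/(1-H)$, which explains the definition of $\kappa$. In that case the tail of $S_T$ is of Gaussian order up to the level $T^{1/(2H)}$.

(iv) We do not claim that (3) is sharp when $\Phi$ is constant. When $2q\alpha=1$, a factor of at most $\sqrt{\log T}$ separates Theorems 2 and 3.

## 4. Equations driven by Hölder functions

Fix $1/2<\beta<\beta'<H$. We write $\|w\|_{s,t,\beta}$ for the Hölder seminorm on $[s,t]$, and $\|w\|_\beta$ when $[s,t]=[0,1]$. The primitive of $k$ vanishing at $0$ is denoted by $\int k$. Let $\Psi(z,w)$ be the solution on $[0,1]$ of
$$dy=b(y)\,dt+\sigma(y)\,dw,\qquad y_0=z.$$
Estimates of the following type are known; compare [11].

**Lemma 6.** (a) *There are $\rho\in(0,1)$ and $C_0\geq1$ such that*
$$|\Psi_1(z,w)|^\beta\le\rho|z|^\beta+C_0(1+\|w\|_\beta).$$

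(b) *The map $w\mapsto\Psi(z,w)$ is Lipschitz from $C^\beta$ to $C([0,1])$, uniformly for $z$ and $w$ in bounded sets.*

*Proof.* We use Young's estimate
$$\Big|\int_s^tf\,dw-f_s(w_t-w_s)\Big|\le C\|f\|_{s,t,\beta}\|w\|_\beta(t-s)^{2\beta}.$$
Let $K=1+\|w\|_\beta$ and let $\eta$ be small. Let $N$ be the least integer such that $\Delta=1/N$ satisfies $K\Delta^\beta\le\eta$. Writing $[y]=\|y\|_{s,s+\Delta,\beta}$, we have
$$[y]\le C\Delta^{1-\beta}(1+|y_s|+\Delta^\beta[y])+CK+C\eta[y].$$
Hence $\Delta^\beta[y]\le C(\Delta|y_s|+\eta)$, and therefore
$$|y_{s+\Delta}-y_s-\Delta b(y_s)|\le C\eta(1+\Delta|y_s|).$$
By (H1) and (H3), $|y+\Delta b(y)|\le(1-b_1\Delta/2)|y|+C$. For small $\eta$ this gives $|y_{s+\Delta}|\le(1-b_1\Delta/4)|y_s|+C$. So $|y_1|\le e^{-b_1/4}|z|+CN$, with $N\le CK^{1/\beta}$. Raising to the power $\beta$ proves (a).

The same estimates bound the solutions in $C^\beta$ on bounded sets of data. If $e=y-\tilde y$ is the difference of two such solutions, then $[\sigma(y)-\sigma(\tilde y)]\le C([e]+|e_s|)$. Young's estimate yields
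$$[e]\le C\big(|e_s|+\Delta^\beta[e]+\|w-\tilde w\|_\beta\big).$$
Choosing $\Delta$ small and iterating proves (b). $\square$

Fix $\varepsilon>0$. Let $\zeta_0$ be $\varepsilon$ times an $m$-dimensional Brownian motion on $[0,1]$ started from a standard Gaussian point. Let $\mathbb B$ be the centered ball of radius $1/2$ in $\mathbb R^d$.

**Lemma 7.** *Given $y\in\mathbb R^d$, $\eta\in(0,1/2)$ and $R<\infty$, there are $R'\ge R$ and $c>0$ with the following property. If $|z|\le R$, $\|w\|_{\beta'}\le R$ and $Z=\Psi(z,w+\int\zeta_0)$, then for every Borel set $E$,*
$$\mathbb P\Big(\|\zeta_0\|_\infty\le R',\ \sup_{[\eta,1-\eta]}|Z-y|\le\eta,\ Z_1\in E\Big)\ge c\,|E\cap\mathbb B|.$$

*Proof.* Take smooth functions $\theta_0,\theta_1$ with $\theta_0(0)=\theta_1(1)=1$, with $\theta_0=0$ on $[\eta,1]$ and $\theta_1=0$ on $[0,1-\eta]$. For $|z'|\le1$, the path
$$\gamma=y+\theta_0\,(z-y)+\theta_1\,(z'-y)$$
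is the solution driven by the primitive of $\sigma^*(\sigma\sigma^*)^{-1}(\gamma)\,(\gamma'-b(\gamma))$.

Let $k^{z'}$ be this control with $b$ replaced by a smooth uniform approximation. It is bounded in $C^2([0,1])$, and Lipschitz in $z'$ for the uniform norm. By Lemma 6(b), we can choose the approximation and $\eta'>0$ so that
$$\|\Psi(z,\tilde w+\textstyle\int k^{z'})-\gamma\|_\infty\le\eta\qquad\text{whenever }\|\tilde w\|_\beta\le\eta'.$$

The set $\{\|w\|_{\beta'}\le R\}$ is covered by finitely many $C^\beta$-balls of radius $\eta'/2$ with smooth centers, and $\zeta_0$ has full support in $C([0,1])$. So, for some $R''$, the event
$$O=\{\|w+\textstyle\int\zeta_0\|_\beta\le\eta',\ \|\zeta_0\|_\infty\le R''\}$$
has probability bounded below uniformly in $w$.

On $O$, the map $z'\mapsto\Psi_1(z,w+\int(\zeta_0+k^{z'}))$ is $C$-Lipschitz and within $1/2$ of the identity on the unit ball. By Brouwer's theorem its image contains $\mathbb B$. The preimage of $E$ therefore has measure at least $C^{-d}|E\cap\mathbb B|$.

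Finally, apply the Cameron–Martin formula to the shift of $\zeta_0$ by $k^{z'}$. The density is bounded below on $O$, since an integration by parts bounds its Wiener integral by $C\|k^{z'}\|_{C^2}\|\zeta_0\|_\infty$. Averaging over $z'$ gives the result. $\square$

## 5. Proofs of the main results

### 5.1. Preliminaries

We call a functional $Z$ of a Gaussian process *$K$-Lipschitz* if it is $K$-Lipschitz along the Cameron–Martin space. Gaussian concentration [16] then gives
$$\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(2K^2)},\qquad\|Z\|_p\le|\mathbb EZ|+CK\sqrt p .\tag{5}$$

We also use the inequality $\operatorname{Var}\int f\,dB^H\le C\|f\|_{L^{1/H}}^2$ of [18]. It passes to any independent Gaussian summand of $B^H$. By duality, every $h$ in the Cameron–Martin unit ball of such a summand is absolutely continuous, with
$$\|h'\|_{L^{1/\alpha}(\mathbb R)}\le C.\tag{6}$$

Let $\phi\ge0$ be smooth, even, non-zero and supported in $[-\frac12,\frac12]$. Let $\xi$ be an $\mathbb R^m$-valued white noise on $\mathbb R\times(0,\infty)$ with intensity $ds\,d\mu/\mu$. For $\lambda>0$ define
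$$g^\lambda(t)=\int_\lambda^\infty\!\!\int_{\mathbb R}\mu^{-1/2-\alpha}\phi\Big(\frac{t-s}\mu\Big)\,\xi(ds,d\mu),\qquad g^\infty=0.$$
This is a smooth stationary process whose components have covariance $\int_\lambda^\infty\mu^{-2\alpha}(\phi*\phi)(t/\mu)\,d\mu/\mu$. We normalize $\phi$ so that this equals $H(2H-1)|t|^{-2\alpha}$ when $\lambda=0$. Then $\int g^\lambda$ converges to a two-sided fBm as $\lambda\to0$. Note that $g^\lambda(\lambda\,\cdot)$ has the law of $\lambda^{-\alpha}g^1$.

Let $(\zeta_n)_{n\in\mathbb Z}$ be independent copies of $\zeta_0$, and put $\zeta(t)=\zeta_n(t-n)$ on $[n,n+1)$.

**Lemma 8.** *If $\varepsilon$ is small, $B^H$ has the law of $G+\int\zeta+\int g^1$, where the three terms are independent and $G$ is a centered Gaussian process with these properties:*

- *The law of its increments is invariant under integer shifts.*
- *Its increments over sets at distance at least $1$ are independent.*
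- *For $k\in W^{1,2}(\mathbb R)$, the path $\int k$ lies in the Cameron–Martin space of $G$, with norm at most $C\|k\|_{W^{1,2}}$.*

The proof is in the Appendix. For $1\le\lambda\le\infty$ put
$$w^\lambda=G+\int(g^1-g^\lambda).$$
This process is independent of $g^\lambda$, and its increments over sets at distance at least $\lambda$ are independent. The fBm has the law of $w^\infty+\int\zeta$.

### 5.2. Regeneration

Fix $a_*\ge1$. An *admissible input* is a path $w=w^\lambda+\int g$, where $1\le\lambda\le\infty$ and $g$ is deterministic with $|g|\le a_*$. Constants in this subsection depend on $a_*$ but not on the input. Define
$$s_n=1+\|w\|_{n,n+1,\beta'}+\|\zeta_n\|_\infty,\qquad M_n=\frac{C_0}\rho\sum_{i\le n}\rho^{n-i}s_i .$$
By Jensen's inequality, $\mathbb E\|w^\lambda\|_{\beta'}\le\mathbb E\|B^H\|_{\beta'}<\infty$. We can thus fix $R$ such that $\mathbb EM_n\le R/4$ for all admissible inputs. By (6) and Hölder's inequality,
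$$(M_n)_{n\in\mathbb Z}\ \text{ is $C$-Lipschitz for the }\ell^{1/\alpha}\text{ distance}.\tag{7}$$

We now construct solutions from all starting points simultaneously. Apply Lemma 7 with radius $(R+2)^{1/\beta}$ and any $y,\eta$. It gives $R'\ge R$ and $c_0\in(0,1)$ with the following property. Suppose that the position $z$ at time $n$ and the input satisfy
$$|z|^\beta\le R+2,\qquad\|w\|_{n,n+1,\beta'}\le R.\tag{8}$$
Then, conditionally on $\|\zeta_n\|_\infty\le R'$, the law of the position at time $n+1$ dominates $c_0$ times the uniform law on $\mathbb B$.

Attach to each $n$ an independent uniform variable $u_n\in[0,1]$, a uniform point of $\mathbb B$, and auxiliary uniform variables. If (8) holds, $\|\zeta_n\|_\infty\le R'$ and $u_n\le1/2$, we resample $\zeta_n$ as follows:

1. If $u_n\le c_0/2$, the endpoint is the uniform point of $\mathbb B$, which is the same for all $z$. Otherwise it is drawn from the residual law.
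2. The noise is drawn from its conditional law given this endpoint and given $\|\zeta_n\|_\infty\le R'$.

In all other cases we keep $\zeta_n$. The disintegration and randomization theorems [14] make these operations measurable in $(z,w)$. They preserve the law of the noise for each $(z,w)$. Hence, given $w$, each resulting trajectory has the law of the solution driven by $w+\int\zeta$.

Let $Y_n$ be the integral of $V$ over $[n,n+1]$ along the trajectory started from $x$ at time $0$. Let $Y_n^\ell$ be the same integral along the trajectory started from $0$ at time $n-\ell$. Then $Y^\ell_n$ depends only on the increments of $w$ on $[n-\ell,n+1]$ and on the independent variables with indices in $[n-\ell,n]$.

By Lemma 6(a), the position $z_n$ of a trajectory started from $z$ at time $k$ satisfies
$$|z_n|^\beta\le\rho^{n-k}|z|^\beta+M_n+C_0R'\sum_{i<n}\rho^{n-1-i}\mathbf 1_{\{u_i\le1/2\}}.$$
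Choose $j$ with $C_0R'\rho^j\le1-\rho$. We call $n$ a *regeneration time* if
$$M_n\le R,\qquad u_n\le c_0/2,\qquad u_{n-1},\dots,u_{n-j}>1/2 .$$
At such a time, any two trajectories with $\rho^{n-k}|z|^\beta\le1$ satisfy (8). Almost surely they coincide from time $n+1$ on.

**Lemma 9.** *For every admissible input,*
$$\mathbb P(Y_n^{\ell'}\ne Y_n^\ell\text{ for some }\ell'\ge\ell)\le Ce^{-c\ell^{2\alpha}}.$$
*The same bound holds for $\mathbb P(Y_n\ne Y_n^\ell)$ when $n\ge\ell$.*

*Proof.* Let $J$ be an interval of $\ell$ integers, and let $\bar M_J$ be the average of $M_n$ over $J$. By (7), $\bar M_J$ is $C\ell^{-\alpha}$-Lipschitz, so
$$\mathbb P(\bar M_J>R/4+t)\le e^{-ct^2\ell^{2\alpha}}.\tag{9}$$
If $\bar M_J\le R/2$, at least half of the $n\in J$ satisfy $M_n\le R$. Among them we can select at least $\ell/(2j+2)-1$ whose windows $[n-j,n]$ are disjoint and contained in $J$. Given the Gaussian variables, the probability that none of these is a regeneration time is at most $Ce^{-c\ell}$.

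Apply this to the integers of $[n-\ell/2,n-1]$. For $Y_n$, note that $\rho^{\ell/2}|x|^\beta\le1$ when $\ell$ is large. $\square$

In particular, $Y_n^\infty=\lim_\ell Y_n^\ell$ exists almost surely. For an input $w^\infty_t+at$, this sequence is stationary.

### 5.3. Response to a slowly varying drift

Let $Z$ be a bounded functional of the increments of $w$ on an interval $J$ of length at least $1$, and of the independent variables above. Extend functions on $J$ to $\mathbb R$ by a bounded linear extension operator. Lemma 8 and the Cameron–Martin formula for $G$ show that $g\mapsto\mathbb EZ(w^\lambda+\int g)$ is smooth on $W^{1,2}(J)$. Its $k$th derivative is the expectation of $Z$ against a Wick product of $k$ Wiener integrals. Thus
$$\big|D^k\,\mathbb EZ(w^\lambda+\textstyle\int g)(h_1,\dots,h_k)\big|\le C_k\,\|Z(w^\lambda+\int g)\|_2\prod_i\|h_i\|_{W^{1,2}(J)}.\tag{10}$$

*Proof of Proposition 1.* Let $|a|<a_*$ and use the input $w^\infty_t+at$. By Lemma 9, $\mathbb EY_n\to\mathbb EY_0^\infty$. So the limit exists, is independent of $x$, and equals
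$$\Phi(a)=\mathbb EY_0^0+\sum_{\ell\ge1}\mathbb E(Y_0^\ell-Y_0^{\ell-1}).\tag{11}$$
By (10) and Lemma 9, the $k$th derivative in $a$ of the $\ell$th term is $O(e^{-c\ell^{2\alpha}})$. Since $a_*$ is arbitrary, $\Phi$ is smooth. $\square$

Subtracting a constant from $V$, we assume from now on that $\Phi(0)=0$. Fix an integer $L\ge1$ and put $I=[-L,1]$. For $g\in W^{1,2}(I)$ define
$$F_\lambda(g)=\mathbb EY_0^L(w^\lambda+\textstyle\int g),\qquad\|g'\|=\|g'\|_{L^2(I)},\qquad \|g\|_*^2=4\displaystyle\int_I\big(L^{-1}|g|^2+L|g'|^2\big).$$
The norm $\|g\|_*$ dominates both $\sup_I|g|$ and $\|g'\|$.

For $\ell\le L$ we have $\|h\|_{W^{1,2}([-\ell,1])}\le C(1+\ell)(|h(0)|+\|h'\|)$. Telescoping as in (11), we obtain
$$|D^kF_\lambda(g)(h_1,\dots,h_k)|\le C_k\prod_i\big(|h_i(0)|+\|h_i'\|\big)\qquad\text{if }\sup_I|g|\le1,\tag{12}$$
uniformly in $L$ and $\lambda$. For arbitrary $g$, (10) gives the same bound with $C_kL^k$ in place of $C_k$.

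For $\lambda\ge L$, scaling gives
$$\mathbb E\|g^\lambda\|_*^2\le C\lambda^{-2\alpha},\qquad\mathbb E\|(g^\lambda)'\|^2\le CL\lambda^{-2-2\alpha}.\tag{13}$$
Consequently, each of $\|g^\lambda\|_*$ and $\|g^L-g^\lambda\|_*$ is smaller than $1/4$ outside an event of probability $Ce^{-cL^{2\alpha}}$.

If the rank is infinite, then in the rest of this subsection and in Section 5.4 we replace $q$ by any integer larger than $1/\alpha$. This does not change $\kappa$. In all cases $\Phi(a)=P(a)+O(|a|^{q+1})$, with $P$ homogeneous of degree $q$ and possibly zero.

**Lemma 10.** *Let $L\le\lambda<\infty$ and $e_\lambda=\lambda^{-1/2-\alpha}+e^{-cL^{2\alpha}}$. If $\sup_I|g|\le1$, then*
$$|F_\lambda(g)-{:}P(g(0)){:}|\le C\big[(|g(0)|+\lambda^{-\alpha})^{q+1}+e_\lambda+\|g'\|\big],\tag{14}$$
$$|DF_\lambda(g)h|\le C\big[(|g(0)|+\lambda^{-\alpha})^{q-1}+e_\lambda+\|g'\|\big]\,|h(0)|+C\|h'\|.\tag{15}$$
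*Wick ordering refers here to the covariance of $g^\lambda(0)$, which is a multiple of $\lambda^{-2\alpha}\mathrm{Id}$.*

*Proof.* By (12), replacing $g$ and $h$ by the constants $g(0)$ and $h(0)$ produces only the terms involving $\|g'\|$ and $\|h'\|$. It remains to study $a\mapsto F_\lambda(a)$ for $|a|\le1$. Let $P_\lambda$ be its Taylor polynomial of degree $q$ at $0$.

We have $F_\infty(a)=\mathbb EF_\lambda(a+g^\lambda)$. Differentiate this identity $k\le q$ times at $a=0$. By (11), the left-hand side is $D^k\Phi(0)+O(e^{-cL^{2\alpha}})$.

On the right-hand side, the event $\{\|g^\lambda\|_*\ge1/4\}$ contributes $O(e^{-cL^{2\alpha}})$. Off this event, we replace $g^\lambda$ by $g^\lambda(0)$ and then $F_\lambda$ by $P_\lambda$. Using (12) and (13), we find
$$\mathbb E\,D^kP_\lambda(g^\lambda(0))=D^k\Phi(0)+O\big(\lambda^{-(q+1-k)\alpha}+e_\lambda\big),\qquad0\le k\le q.$$
These expectations are the coefficients of the Hermite expansion
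$$P_\lambda(a)=\sum_{k=0}^q\frac1{k!}\big\langle\mathbb E\,D^kP_\lambda(g^\lambda(0)),\,{:}a^{\otimes k}{:}\big\rangle .$$
The $k$th Wick power is $O((|a|+\lambda^{-\alpha})^k)$, and for $k\geq1$ its gradient is $O((|a|+\lambda^{-\alpha})^{k-1})$. Also, $D^k\Phi(0)=0$ for $k<q$. Finally, by (12), $F_\lambda(a)-P_\lambda(a)$ is $O(|a|^{q+1})$ and its gradient is $O(|a|^q)$. Both estimates follow. $\square$

From now on the input is $w^\infty$, unless otherwise stated. We write $g_n$ for the restriction of $g(n+\cdot)$ to $I$. Then
$$\mathbb E[Y^L_n\mid g^L]=F_L(g^L_n).$$
Given $g^L$, families of variables $Y_n^L$ whose indices are more than $2L$ apart are independent. By (13) and (14),
$$\|F_L(g^L_0)-{:}P(g^L(0)){:}\|_2\le C\big(L^{-(q+1)\alpha}+L^{-1/2-\alpha}\big).\tag{16}$$

For $n\ge3$ and $L=\lfloor n/3\rfloor$, conditional independence gives $|\mathbb EY_0^LY_n^L|\le\mathbb EF_L(g_0^L)^2$. With (16) and Lemma 9, this proves
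$$|\mathbb EY_0^\infty Y_n^\infty|\le C(n^{-2\kappa\alpha}+n^{-1-2\alpha}),\qquad\mathbb E\Big(\sum_{n=0}^{\ell-1}Y_n^\infty\Big)^2\le Cv_\ell .\tag{17}$$

### 5.4. The upper bound

*Proof of Theorem 2.* We may assume that $T$ is a large integer. Put $\vartheta=\sqrt p\,T^{-\alpha}$, so that the desired bound is $C(\sqrt{pv_T}+T\vartheta^\kappa)$. Since $|S_T|\le CT$, we may also assume that $\vartheta\le1$. Choose
$$L=\lfloor T^\delta\rfloor,\qquad\delta=\frac{1/2-\alpha}{1+2/\alpha}<\frac\alpha4 .$$
Then
$$L^{1+2\kappa}\le T^{1/2-\alpha},\qquad pL\le\sqrt{pT},\qquad p^{1/(2\alpha)}=T\vartheta^{1/\alpha}\le T\vartheta^\kappa.\tag{18}$$

Let $\chi(g)\in[0,1]$ be a fixed smooth function of $\|g\|_*^2$, equal to $1$ for $\|g\|_*\le1/2$ and to $0$ for $\|g\|_*\ge1$. With sums over $0\le n<T$, the variable $S_T$ has the law of $A_1+A_2+A_3+A_4$, where
$$A_1=\sum(Y_n-Y_n^L),\qquad A_2=\sum\big(Y_n^L-F_L(g_n^L)\big),$$
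$$A_3=\sum\big((1-\chi)F_L\big)(g_n^L),\qquad A_4=\sum(\chi F_L)(g_n^L).$$

*Step 1: failure of regeneration.* Divide the integers into intervals $J$ of length $\lfloor L/2\rfloor$. Then $|A_1|\le CL(1+N)$, where $N$ counts the intervals in $[0,T]$ containing no regeneration time.

The intervals with $\bar M_J>R/2$ contribute to $LN$ at most a constant times
$$Z=\sum_J|J|\,(\bar M_J-R/3)_+^{1/\alpha}.$$
By (9), $\mathbb EZ\le CTe^{-cL^{2\alpha}}\le C$. By (7) and Jensen's inequality, $Z^\alpha$ is $C$-Lipschitz. So (5) gives $\|Z\|_p\le Cp^{1/(2\alpha)}$.

Given the Gaussian variables, the proof of Lemma 9 dominates the number of remaining intervals by a binomial variable with mean at most $CTe^{-cL}\le C$. Its $L^p$ norm is at most $Cp$. Hence
$$\|A_1\|_p\le C(pL+p^{1/(2\alpha)}).$$

*Step 2: large slow drift.* For $f\in L^2(\mathbb R;\mathbb R^m)$ put
$$h_{\mu,f}(t)=\mu^{-1/2-\alpha}\int\phi\Big(\frac{t-s}\mu\Big)f(s)\,ds .$$
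A unit Cameron–Martin shift of $\xi$ changes $g^\lambda$ by
$$h^\lambda=\int_\lambda^\infty h_{\mu,f_\mu}\frac{d\mu}\mu,\qquad\text{where }\int\|f_\mu\|_2^2\,\frac{d\mu}\mu\le1.$$
Young's convolution inequality gives
$$\|h_{\mu,f}\|_{L^\nu}+\mu\|h'_{\mu,f}\|_{L^\nu}\le C\mu^{1/\nu-\alpha}\|f\|_2,\qquad2\le\nu\le\infty.\tag{19}$$
Using (6) for $h^L$ and (19) for its derivative, we get
$$\|h^L\|_{L^{1/\alpha}}+L\|(h^L)'\|_{L^{1/\alpha}}\le C.\tag{20}$$
By Jensen's inequality, $\sum_n\|h_n^L\|_*^{1/\alpha}\le C$.

Now $|A_3|\le CZ'$, where $Z'=\sum(\|g_n^L\|_*-1/4)_+^{1/\alpha}$. We have $\mathbb EZ'\le C$ by (13), and we have just shown that $(Z')^\alpha$ is $C$-Lipschitz. Thus
$$\|A_3\|_p\le Cp^{1/(2\alpha)}.$$

*Step 3: the short scales.* Divide $\{0,\dots,T-1\}$ into intervals $J$ of length $3L$, the last one possibly shorter. Put
$$Q=\sum_J\mathbb E\Big[\Big(\sum_{n\in J}Y_n^L\Big)^2\Bigm|g^L\Big].$$
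Given $g^L$, the sums over the even intervals are independent, as are those over the odd intervals. Each is bounded by $CL$. Bernstein's inequality gives
$$\|A_2\|_p\le C\sqrt p\,\|Q\|_{p/2}^{1/2}+CpL.$$

Since $v_\ell/\ell$ increases with $\ell$, (17) and Lemma 9 yield $\mathbb EQ\le Cv_T$. By (10), the Cauchy–Schwarz inequality and (20), the Lipschitz constant of $Q$ is at most
$$CL^2\sqrt T\,\sup\|h^L\|_{W^{1,2}([-L,T])}\le CL^2T^{1-\alpha}.$$
It follows from (5) that
$$\|A_2\|_p\le C\big(\sqrt{pv_T}+L\sqrt{\vartheta}\sqrt{pT}+pL\big).$$
If $\vartheta\le L^{-2}$, the middle term is at most $\sqrt{pT}$. Otherwise, by (18), it is at most $LT^{1/2+\alpha}\le TL^{-2\kappa}\le T\vartheta^\kappa$.

*Step 4: the long scales.* We claim that, for every $g$ and every $\lambda\ge L$,
$$\big|\mathbb E\,D(\chi F_L)(g+g^L-g^\lambda)h\big|\le C\big[\|g\|_*^{\kappa-1}+\lambda^{-(\kappa-1)\alpha}+e_\lambda+\|g'\|\big]\|h\|_*+C\|h'\|.\tag{21}$$
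By (12), $|D(\chi F_L)h|\le C\|h\|_*$ everywhere. This proves (21) when $\|g\|_*>1/4$.

If $\|g\|_*\le1/4$, the cutoff is inactive outside an event of probability $Ce^{-cL^{2\alpha}}$. Removing it therefore costs at most $Ce_\lambda\|h\|_*$, after decreasing $c$. Since $\mathbb EF_L(g+g^L-g^\lambda)=F_\lambda(g)$, the claim follows from (15) and $q\ge\kappa$.

We reveal $\xi$ from large scales to small ones. Let $\mathcal F_\lambda$ be generated by its restriction to $\mathbb R\times[\lambda,\infty)$. The variable $A_4$ is a smooth function of $g^L$ with bounded derivative. The Clark–Ocone formula [19] writes $A_4-\mathbb EA_4$ as the terminal value of a continuous martingale with bracket
$$\Gamma=\int_L^\infty\sup_{\|f\|_2=1}\Big|\sum_n\mathbb E\big[D(\chi F_L)(g_n^L)\mid\mathcal F_\lambda\big](h_{\lambda,f})_n\Big|^2\frac{d\lambda}\lambda .$$
The Burkholder–Davis–Gundy inequality, with the constant of [4], gives
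$$\|A_4-\mathbb EA_4\|_p\le C\sqrt p\,\|\Gamma^{1/2}\|_p.$$
Moreover, $|\mathbb EA_4|\le CTe^{-cL^{2\alpha}}\le C$ by Lemma 9 and (13).

Put $\omega_\lambda=(\lambda\wedge T)\lambda^{-2\alpha}$. Let $h=h_{\lambda,f}$ with $\|f\|_2=1$ and $\lambda\ge L$. The cases $\nu=2$ and $\nu=\infty$ of (19) imply that, for $2\le\nu<\infty$,
$$\sum_n\|h_n\|_*^\nu\le C(\lambda\wedge T)\lambda^{-\nu\alpha},\qquad\sum_n\|h_n'\|^2\le CL\lambda^{-2}\omega_\lambda.\tag{22}$$
By (21), (22) and the Cauchy–Schwarz inequality, $\Gamma\le C(\Gamma_0+\Gamma_1+\Gamma_2)$, where
$$\Gamma_0=T\int_L^\infty\omega_\lambda\big(\lambda^{-(2\kappa-2)\alpha}+\lambda^{-1}+e^{-cL^{2\alpha}}\big)\frac{d\lambda}\lambda,$$
$$\Gamma_1=\int_L^\infty\omega_\lambda\sum_n\|(g_n^\lambda)'\|^2\frac{d\lambda}\lambda,\qquad\Gamma_2=\int_L^\infty\omega_\lambda\sum_n\|g_n^\lambda\|_*^{2\kappa-2}\frac{d\lambda}\lambda .$$
From (13),
$$\mathbb E\Gamma_1+\mathbb E\Gamma_2\le C\Gamma_0\le Cv_T.\tag{23}$$

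For a unit shift, (22) gives $\sum_n\|(h_n^\lambda)'\|^2\le CL\lambda^{-1-2\alpha}$. So $\Gamma_1^{1/2}$ is $C\sqrt L$-Lipschitz, and
$$\|\Gamma_1^{1/2}\|_p\le C(\sqrt{v_T}+\sqrt{pL})\le C\sqrt{v_T}.$$

If $\kappa=1$, then $\Gamma_2\le v_T$. Otherwise $\kappa\ge2$, and we put $\nu=2\kappa-2\ge2$. Then $\Gamma_2^{1/\nu}$ is a seminorm of $\xi$. For a unit shift, (22) gives
$$\Big(\omega_\lambda\sum_n\|h_n^\lambda\|_*^\nu\Big)^{1/\nu}\le C\int_\lambda^\infty\omega_\lambda^{1/\nu}(\mu\wedge T)^{1/\nu}\mu^{-\alpha}\,\|f_\mu\|_2\,\frac{d\mu}\mu .$$
We claim that, for $\lambda\le\mu$,
$$\omega_\lambda^{1/\nu}(\mu\wedge T)^{1/\nu}\mu^{-\alpha}\le T^{2(1-\kappa\alpha)/\nu}(\lambda/\mu)^{c'},\qquad c'=\min\{\alpha,(1-2\alpha)/\nu\}.$$
Indeed, the left-hand side equals

- $(\lambda/\mu)^{(1-2\alpha)/\nu}\mu^{2(1-\kappa\alpha)/\nu}$ if $\mu\le T$;
- $(\lambda/T)^{(1-2\alpha)/\nu}(T/\mu)^\alpha\,T^{2(1-\kappa\alpha)/\nu}$ if $\lambda\le T\le\mu$;
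- $(\lambda/\mu)^\alpha\,T^{2/\nu}\lambda^{-2\kappa\alpha/\nu}$ if $T\le\lambda$.

The first case is where we use $\kappa\alpha\le1$.

Convolution with $(\lambda/\mu)^{c'}\mathbf 1_{\{\lambda\le\mu\}}$ is bounded from $L^2(d\mu/\mu)$ to $L^\nu(d\lambda/\lambda)$. So $\Gamma_2^{1/\nu}$ is $CT^{2(1-\kappa\alpha)/\nu}$-Lipschitz. By (5) and (23),
$$\|\Gamma_2^{1/2}\|_p=\|\Gamma_2^{1/\nu}\|_{p\nu/2}^{\nu/2}\le C\big(\sqrt{v_T}+p^{(\kappa-1)/2}T^{1-\kappa\alpha}\big).$$
Thus $\|A_4\|_p\le C(\sqrt{pv_T}+T\vartheta^\kappa)$. Adding the four estimates and using (18) completes the proof. $\square$

### 5.5. The lower bound

*Proof of Theorem 3.* We again take $T$ to be a large integer.

*The Gaussian term.* Let $X$ be driven by $w^\infty+\int\zeta$, without resampling. Let $\mathcal G$ be generated by $w^\infty$ and $X_0,\dots,X_T$, and put
$$Z_n=\int_n^{n+1}V(X_t)\,dt-\mathbb E\Big[\int_n^{n+1}V(X_t)\,dt\Bigm|\mathcal G\Big].$$
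Given $w^\infty$, the process $X$ has the Markov property at integer times. Hence the $Z_n$ are independent and centered given $\mathcal G$. Moreover, once $w^\infty$ and $X_n$ are fixed, the conditional expectation above is a function $f(X_{n+1})$.

Since $\Phi$ is not constant, there are $y_1,y_2$ with $\Delta=|V(y_1)-V(y_2)|>0$. By continuity of $V$, we can choose $\eta$ so that, on the event of Lemma 7 with $y=y_i$, the integral of $V$ is within $\Delta/4$ of $V(y_i)$.

By Lemma 6(a), there is $R$ such that $|X_n|\le R$ and $\|w^\infty\|_{n,n+1,\beta'}\le R$ with probability at least $1/2$, for every $n$. On this event, Lemma 7 gives
$$\mathbb E\big[|Z_n|\bigm|w^\infty,X_n\big]\ge c\sum_{i=1}^2\int_{\mathbb B}\big(|f(z)-V(y_i)|-\Delta/4\big)_+dz\ge c\,|\mathbb B|\,\Delta/2 .$$
So $\mathbb E|Z_n|\ge c$ for all $n$.

Let $\epsilon_n$ be independent random signs. Symmetrization, Jensen's inequality and the contraction principle give, for $2\le p\le T$,
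$$\|S_T\|_p\ge\frac12\Big\|\sum Z_n\Big\|_p\ge\frac14\Big\|\sum\epsilon_n\mathbb E|Z_n|\Big\|_p\ge c\Big\|\sum\epsilon_n\Big\|_p\ge c\sqrt{pT}.\tag{24}$$
This used only that $V$ is continuous and non-constant.

*The long-memory term.* Let $\ell\le T$ be an integer, $|a|\le a_*$, and $h_t=a(t\wedge\ell)$ for $t\geq0$. The path $a(t\wedge1)$ lies in the Cameron–Martin space of $\int\zeta$, hence in that of $B^H$. By self-similarity, the Cameron–Martin norm of $h$ is at most $C|a|\ell^\alpha$.

Apply Lemma 9 to the input $w^\infty+\int a\mathbf 1_{[0,\ell]}$. Compare $Y_n$ with $Y_n^n$ when $n<\ell$, and with $Y_n^{n-\ell}$ when $n\ge\ell$. The errors are summable, so
$$\mathbb ES_T(B^H+h)=\ell\,\Phi(a)+O(1).$$
The Cameron–Martin formula and Hölder's inequality now give
$$\ell\,|\Phi(a)|-C\le\|S_T\|_p\exp\big(C|a|^2\ell^{2\alpha}/p\big).$$

If $q\le1/\alpha$, choose $a_0$ such that $|\Phi(ta_0)|\ge ct^q$ for $0\le t\le1$. Take $\ell=T$ and $a=\sqrt p\,T^{-\alpha}a_0$.

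If $q>1/\alpha$, including $q=\infty$, fix $a$ with $\Phi(a)\ne0$ and take $\ell=\lfloor p^{1/(2\alpha)}\rfloor$.

In both cases $\|S_T\|_p\ge cp^{\kappa/2}T^{1-\kappa\alpha}-C$. Together with (24), this proves the theorem. $\square$

### 5.6. The limit laws

*Proof of Theorem 4.* We may take $T$ to be an integer. By Lemma 9, $\sum_{n<T}(Y_n-Y_n^\infty)$ is bounded in $L^2$.

(a) Here $2\kappa\alpha>1$. By (17),
$$\frac{\mathbb ES_T^2}{T}\longrightarrow\varsigma^2=\sum_{n\in\mathbb Z}\mathbb EY_0^\infty Y_n^\infty .$$
Use the decomposition of Section 5.4 with $p=2$. The terms $A_1$ and $A_3$ are $O(L)$ in $L^2$. Since $L\to\infty$, we have $\Gamma_0=o(T)$, so (23) gives $\|A_4\|_2=o(\sqrt T)$.

Let $Q'=\operatorname{Var}(A_2\mid g^L)$. By the preceding estimates, $\mathbb EQ'/T\to\varsigma^2$. The variable $Q'$ is a sum of conditional covariances over pairs with $|n-n'|\le2L$. As in Step 3, it is $CL^2T^{1-\alpha}$-Lipschitz. Since $2\delta<\alpha$, we get $Q'/T\to\varsigma^2$ in probability.

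Given $g^L$, the term $A_2$ is a sum of $T$ bounded, centered, $2L$-dependent variables. Its $k$th conditional cumulant is therefore $O(TL^{k-1})$ by [13]. This is $o(T^{k/2})$ for $k\ge3$, because $\delta<1/4$. The method of moments, applied conditionally along subsequences, proves the convergence. The positivity of $\varsigma$ follows from (24).

(b) Put $Z_\eta=\int_0^1{:}P(g^\eta(t)){:}\,dt$. As $\eta$ decreases, this is a martingale in the $q$th chaos. Its variance increases to a positive multiple of $\int_0^1\!\int_0^1|t-s|^{-2q\alpha}\,ds\,dt<\infty$. Its $L^2$ limit is, by definition, $\int_0^1{:}P(\dot B_t^H){:}\,dt$.

Now take $L=\lfloor\eta T\rfloor$ with $\eta<1/3$ fixed. By Lemma 9, $A_1$ is bounded in $L^2$ as $T\to\infty$. By the conditional independence used in Step 3 and by (17),
$$\mathbb EA_2^2\le C\,\mathbb EQ\le C\eta^{1-2q\alpha}T^{2-2q\alpha}.$$
By (16), and since $q\alpha<1/2$,
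$$\Big\|\sum_nF_L(g_n^L)-\sum_n{:}P(g^L(n)){:}\Big\|_2=o(T^{1-q\alpha}).$$
By scaling, $T^{q\alpha-1}\sum_n{:}P(g^L(n)){:}$ has the law of $T^{-1}\sum_n{:}P(g^{L/T}(n/T)){:}$, which tends to $Z_\eta$ in $L^2$. Letting $T\to\infty$ and then $\eta\to0$ completes the proof. $\square$

## Appendix: Splitting the fractional Brownian motion

*Proof of Lemma 8.* Put $\tau=1/2-\alpha\in(0,1/2)$. Let $\tilde G$ be the contribution of the scales $\mu<1$ to the fBm constructed in Section 5.1. It is independent of $g^1$. Since $\hat\phi(0)>0$, the spectral density of its derivative satisfies
$$\int_0^1\mu^{-2\alpha}|\hat\phi(\mu\omega)|^2\,d\mu\ge c(1+|\omega|)^{-2\tau}.$$
Hence $\operatorname{Var}\int f\,d\tilde G\ge c\|f\|_{W^{-\tau,2}}^2$ for compactly supported step functions $f$.

Suppose that the restrictions $k_n$ of a function $k$ to the intervals $[n,n+1)$ belong to $W^{1,2}$. Treating separately the points within distance $t$ of an integer, we get
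$$\|k(\cdot+t)-k\|_{L^2}^2\le Ct\sum_n\|k_n\|_{W^{1,2}}^2,\qquad0<t\le1 .$$
Since $\tau<1/2$, integration against $t^{-1-2\tau}dt$ gives $\|k\|_{W^{\tau,2}}^2\le C\sum_n\|k_n\|_{W^{1,2}}^2$.

The Cameron–Martin unit ball of $\zeta$ is thus contained in a ball of radius $C\varepsilon$ of $W^{\tau,2}$. By duality, for small $\varepsilon$,
$$\operatorname{Var}\int f\cdot\zeta\,dt\le C\varepsilon^2\|f\|_{W^{-\tau,2}}^2\le\frac12\operatorname{Var}\int f\,d\tilde G .$$
The covariance of $\tilde G$ minus that of $\int\zeta$ is therefore the covariance of a centered Gaussian process $G$. Its increments have smaller variance than those of $B^H$, so it has a locally $\beta'$-Hölder version.

The increment covariances of $\tilde G$ and of $\int\zeta$ are invariant under integer shifts and vanish at distance at least $1$. The same then holds for $G$.

Finally, $\operatorname{Var}\int f\,dG\ge c\|f\|_{W^{-1,2}}^2$. Consequently
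$$\Big|\int f\cdot k\,dt\Big|\le C\|k\|_{W^{1,2}}\Big(\operatorname{Var}\int f\,dG\Big)^{1/2}$$
for every step function $f$. This is the assertion on the Cameron–Martin space. $\square$
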